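\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Gossip Can Be Exponentially Faster than Global Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gossip is usually treated as a cheap approximation of global averaging. Its price is measured by the transient stage, the number of iterations that pass before linear speedup sets in. This paper shows that the ranking is reversed for linear models, including least squares and logistic regression with bounded features and a bounded solution. We give an algorithm that uses only one-peer gossip and has a transient stage of $O(\log^8 n)$ on $n$ nodes, in every dimension and for arbitrarily heterogeneous data. In contrast, \emph{every} algorithm that communicates by All-Reduce has a transient stage of $\tilde\Omega(n^{1/7})$. This holds even if it averages globally in every iteration, also gossips over a ring or a grid, and has unlimited local computation. An exponential gap persists for iid data at the parametric rate. The deciding quantity is the rank of the mixing matrices across a balanced cut: for heterogeneous data, rank $\sqrt n$ is, up to logarithms, the threshold for a polylogarithmic transient stage. We also exhibit a network on which gossip together with $O(\log n)$ global averages is exponentially faster than any algorithm that uses only one of the two primitives.
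\end{abstract}

\section{Introduction}

A cluster of $n$ nodes trains a linear model by solving
\begin{align}\label{eq:prob}
\min_{x\in\RR^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\EE_{(a,y)\sim D_i}\,\phi(a^\top x;y).
\end{align}
In each iteration, node $i$ draws one sample from its own distribution $D_i$ and communicates a vector of length $d$. Two primitives are in common use. \emph{Global averaging}, or All-Reduce, returns the mean of all $n$ vectors to every node. \emph{Gossip} returns to each node a weighted mean over its neighbors.

Chen et al.~\cite{chen} combined the two in Gossip-PGA, which replaces every $H$-th gossip step by a global average. They asked how much acceleration global averaging can bring, and how the two primitives collaborate. Their bounds improve as $\beta=\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2$ decreases, where $W$ is the mixing matrix, and the same is true of other analyses \cite{lian,koloskova,kluger}. In this picture the ideal is an All-Reduce in every iteration, and gossip can at best catch up with it.

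This paper asks the same questions about the primitives themselves, allowing any algorithm on top of them. A global average mixes perfectly, but it hands the same $d$ numbers to everybody. A gossip step mixes poorly, but it delivers different vectors to different nodes. We prove that the second property can be worth exponentially more than the first.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
& non-iid, rate $1/\sqrt{nT}$ & iid, rate $(d+\log^3 nT)/(nT)$\\
\midrule
Gossip-PGA \cite{chen} & $O(n^3\beta^4\min\{H,\frac1{1-\beta}\}^4)$ & --\\
Accelerated gossip SGD \cite{kluger} & $\tilde O(n^{1/3}(1-\beta)^{-2/3})$ & --\\
\midrule
Any algorithm, All-Reduce only & $\tilde\Omega(n^{1/7})$ & $\tilde\Omega(n^{1/12})$\\
Any algorithm, All-Reduce and ring & $\tilde\Omega(n^{1/7})$ & $\tilde\Omega(n^{1/14})$\\
Any algorithm, All-Reduce and grid & $\tilde\Omega(n^{1/7})$ & $\tilde\Omega(n^{1/16})$\\
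Gossip-PRE, one-peer gossip only & $O(\log^8 n)$ & $O(\log^3 n)$\\
\bottomrule
\end{tabular}
\caption{Transient stages for problem \eqref{eq:prob}. The first two rows hold for all smooth convex problems. The last four are proved here. The iid column concerns dimensions $d\le c\sqrt n/\log^2n$.}
\label{tab:main}
\end{table}

\medskip\noindent\textbf{Challenges.}
Reaching error $1/\sqrt{nT}$ amounts to solving a problem with condition number about $\sqrt{nT}$. To do this in polylogarithmically many iterations, the network must invert a large matrix that no node can store or receive. The lower bound has a different obstacle. The usual zero-chain arguments give every node all the information held by the others, so they cannot tell All-Reduce from gossip. Moreover, with iid data each half of the cluster has enough samples to solve the problem alone, so no fixed cut is a bottleneck.

\subsection{Main Results}

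We propose Gossip-PRE, which builds a \underline{pre}conditioner by gossip and then runs SGD with periodic global averaging. Once $T$ exceeds a power of $\log n$, its error is
\begin{align}\label{eq:rates}
O\Big(\frac1{\sqrt{nT}}\Big)\ \text{ for non-iid data},\qquad
O\Big(\frac{d+\log^3(nT)}{nT}\Big)\ \text{ for iid data with } d\le \frac{c\sqrt n}{\log^2n}.
\end{align}

\noindent\textbf{Linear speedup.} A single machine holding all $nT$ samples cannot improve on $1/\sqrt{nT}$ in general, nor on $d/(nT)$ in low dimension (\cite{shamir}; see Lemma~\ref{lem:stat}). So both rates express linear speedup.

\smallskip\noindent\textbf{Transient stage.} Fix one of the rates in \eqref{eq:rates}. An algorithm has transient stage at most $T_*$ if it attains that rate with probability at least $3/4$, on every instance and for every horizon $T\ge T_*$. The hidden constant may not depend on $n$, $d$ or $T$.

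\smallskip\noindent\textbf{Shorter transient stage than any All-Reduce method.} Table~\ref{tab:main} gives the comparison. The lower bounds allow $H=1$. Hence no choice of the period, fixed or adaptive, gives a subpolynomial transient stage on a ring or a grid.

\smallskip\noindent\textbf{A threshold at rank $\sqrt n$.} Among mixing matrices of rank at most $q$ across a balanced cut, the best non-iid transient stage is $(\sqrt n/q)^{\Theta(1)}$ up to logarithms. The matrix $\frac1n\mathbf 1\mathbf 1^\top$ has the best possible $\beta$, but its rank is one.

\subsection{Contributions}
\begin{itemize}
\item We obtain linear speedup for linear models after a polylogarithmic transient stage (Theorems~\ref{thm:up} and~\ref{thm:upiid}). Each iteration has the budget of Gossip SGD: one sample, one peer, and $O(d)$ arithmetic and memory per node.
\item We prove polynomial lower bounds for arbitrary randomized algorithms built on global averaging, for both non-iid and iid data (Theorems~\ref{thm:low} and~\ref{thm:lowiid}). This yields the exponential separation and the rank threshold (Corollaries~\ref{cor:sep} and~\ref{cor:rank}).
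\item We prove that the two primitives together can be exponentially faster than either alone (Corollary~\ref{cor:both}).
\end{itemize}

\section{Related Work}

Linear speedup for Gossip SGD was established in \cite{lian} and extended to changing topologies in \cite{koloskova}. A recent analysis uses the whole spectrum of $W$ \cite{takezawa}. For smooth convex problems, accelerated minibatch SGD has transient stage $O(n^{1/3})$ \cite{lan,dekel}. Kluger, Attia and Koren \cite{kluger} match this over networks up to the dependence on the spectral gap, and prove a lower bound for linear-span methods. Intermittent communication is treated in \cite{woodworth}, and bandwidth constraints in \cite{tyurin}. Some structure is necessary for a result like ours, because polynomially many parallel queries do not speed up general smooth convex optimization in high dimension \cite{dg}.

Arjevani and Shamir \cite{as} prove multi-round lower bounds for distributed quadratics under a span-type restriction on the algorithm. The total bit complexity of regression is studied in \cite{vww,ghadiri}. Dagan, Kur and Shamir \cite{dks} use two random subspaces of half dimension to prove memory bounds for streaming regression, and our hard instance has the same geometry. We also borrow the ideas of bounding information one round at a time \cite{nw}, of tracking a planted direction \cite{ser}, and of using the spherical Radon transform in communication complexity \cite{kr}. The closest analogue of our separation is the gap between the unicast and broadcast congested cliques \cite{dko,ch}.

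The parts of our algorithm have known origins. Preconditioning by a sketch is due to \cite{rt}, and was combined with stochastic gradients in \cite{gos}. Our sketch is a fixed-bucket version of the sparse embedding of \cite{cw}. Our inversion step is a damped form of the orthogonalization iterations of \cite{bb,oja}, in the spirit of parallel matrix inversion \cite{pr}. Averaging along the rows and columns of an array appears in \cite{moshpit}, and our step sizes follow \cite{stich}.

\section{Gossip with a Distributed Preconditioner}

All results use the following model. It contains both primitives of Gossip-PGA and makes the word length explicit.

\begin{definition}[\sc Algorithms]\label{def:model}
Fix a word length $B\ge\log_2n$ and a \emph{schedule} of doubly stochastic matrices $W^{(1)},W^{(2)},\dots$ The entries of each matrix are rational, with a common denominator at most $2^B$. In iteration $t$, node $i$ draws a fresh sample from $D_i$ and performs any local computation. It then submits $z_i,z_i'\in[-1,1]^d$, whose entries are multiples of $2^{-B}$, and receives
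\[
\frac1n\sum_{j=1}^n z_j\quad\text{(global average)},\qquad \sum_{j=1}^n w_{ij}^{(t)}z'_j\quad\text{(gossip)}.
\]
Shared and private randomness are allowed. After $T$ iterations node $1$ outputs $\hat x$. An algorithm is \emph{All-Reduce only} if every $W^{(t)}=I$, and \emph{gossip only} if it ignores the global averages.
\end{definition}

Gossip-PRE chooses a \emph{working set} of $n_0$ nodes and divides it into $k^2$ equal cells, arranged as a $k\times k$ array. Except in Corollary~\ref{cor:both}, one may think of $n_0=n=k^2$. Every node of row $p$ stores the same vector $v_p\in\RR^d$, and these vectors are the rows of a matrix $V\in\RR^{k\times d}$.

Write $\ell=\log(nT)$, and let $\chi$ be the curvature ratio in Assumption~\ref{ass:model} below. Given $0<\mu\le\lambda\le1$, Algorithm~\ref{alg} uses
\begin{gather*}
T_0=\lfloor T/4\rfloor,\qquad J=\lceil3\log^2(6/\lambda)\rceil,\qquad \eta=\frac{\log(6/\lambda)}J,\qquad \nu=\frac{\mu}{48\chi\lambda},\qquad j_0=\frac{12}\nu,\\
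K=\lceil j_0\ell\rceil,\qquad H=\Big\lfloor\frac T{8K}\Big\rfloor,\qquad \gamma_j=\frac{2}{\nu\,(j_0+\max\{j-K,0\})}.
\end{gather*}

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Phase 1 (sketch).} Each working node sums $T_0$ feature vectors with independent random signs.\;
By a row average, row $p$ obtains $u_p=(n_0T_0)^{-1/2}\times$ (the total of these sums over row $p$). It sets $v_p=u_p/\sqrt6$.\;
\textbf{Phase 2 (inversion).}\;
\For{$J$ steps}{
Each diagonal cell $(p',p')$ submits $v_{p'}$ and the other cells submit $0$. A column average, multiplied by $k$, gives $v_{p'}$ to every cell $(p,p')$.\;
Cell $(p,p')$ submits $\langle v_p,v_{p'}\rangle v_{p'}$ to a row average.\;
$v_p\leftarrow v_p+\frac\eta2\big(v_p-\sum_{p'}\langle v_p,v_{p'}\rangle v_{p'}\big)$\;
}
\textbf{Phase 3 (SGD with periodic global averaging).} All nodes set $x^{(0)}=0$.\;
\For{$j=0,\dots,2K-1$}{
Each node averages $\phi'(a^\top x^{(j)};y)\,a$ over $H$ fresh samples. Let $g$ be the global average of these vectors plus $\mu x^{(j)}$.\;
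The nodes of row $p$ submit $\langle v_p,g\rangle v_p$, and nodes outside the working set submit $0$. A global average, multiplied by $kn/n_0$, gives $V^\top Vg$.\;
$x^{(j+1)}=x^{(j)}-\frac{\gamma_j}{4\lambda}\,(g-V^\top Vg)$\;
}
\textbf{Output} the average $\hat x$ of $x^{(K+j)}$, $0\le j<K$, with weights proportional to $j+j_0-1$.\;
\caption{Gossip-PRE (messages are scaled and rounded as in Appendix~\ref{app:round})}\label{alg}
\end{algorithm}

\subsection{Assumptions and analysis highlights}

\begin{assumption}[\sc Linear model]\label{ass:model}
The features satisfy $\|a\|\le1$. The loss $\phi(\cdot\,;y)$ is $1$-smooth and $(1/\chi)$-strongly convex on $\RR$, and $|\phi'(0;y)|\le1$. The objective $f$ is finite and has a minimizer $x^\star$ with $\|x^\star\|\le1$.
\end{assumption}

The objective itself need not be strongly convex, and the distributions $D_i$ may be unrelated. Below, $c$ and $C$ denote positive constants that depend at most on $\chi$.

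\begin{remark}
The square loss $\frac12(s-y)^2$ with $|y|\le1$ has $\chi=1$. For the logistic loss, continue $\phi$ outside $[-1,1]$ with second derivative $1$. This gives $\chi\le6$. The modified objective dominates the original and agrees with it on the unit ball, so its error bounds the original error. Other bounds on $\|a\|$ and $\|x^\star\|$ change only the constants.
\end{remark}

\begin{assumption}[\sc Group averages]\label{ass:avg}
In any $\tau$ consecutive iterations, the nodes can compute the row averages, the column averages, or the global average of vectors in $[-1,1]^d$. The error is at most $n2^{-B}$ per coordinate, and all nodes of a group obtain the same result.
\end{assumption}

\begin{remark}\label{rem:sched}
Let $n_0=n$ and $k$ be powers of two. Two gossip-only schedules satisfy Assumption~\ref{ass:avg}.
\begin{itemize}
\item In the \emph{one-peer hypercube}, nodes are bit strings, and iteration $t$ averages the pairs that differ in bit $t \bmod\log_2n$. Two blocks of $\log_2k$ bits name the row and the column. To average over a group, the nodes use the steps whose bit varies within the group and ignore the others. Thus $\tau=\log_2n$. Two nodes that differ only in bits already used hold the same vector, even with rounding.
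\item The schedule that alternates row averaging and column averaging has $\tau=2$. Its matrices have rank $k$.
\end{itemize}
\end{remark}

\noindent\textbf{Analysis highlights.} Let $A=\frac1n\sum_i\EE_{D_i}[aa^\top]$ and $A_\lambda=A+\lambda I$.
\begin{itemize}
\item Since $\tr A\le1$, about $1/\lambda$ vectors describe $A_\lambda$ up to a constant factor. The row averages of Phase 1 are such vectors, whatever the heterogeneity.
\item Phase 2 turns $\lambda^{-1}(I-V^\top V)$ into an approximate inverse of $A_\lambda$. Each step needs all $k^2$ inner products $\langle v_p,v_{p'}\rangle$, and each cell computes one of them.
\item Linear speedup requires $\lambda\approx1/\sqrt n$, hence $k\approx\sqrt n$, hence about $n$ cells. The cluster is just large enough to remove the ill-conditioning that its own target accuracy creates.
\end{itemize}

\subsection{Convergence analysis: non-iid scenario}

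In the next two theorems, Assumptions~\ref{ass:model} and~\ref{ass:avg} hold, $n\ge C$, and $B\ge C\log(ndT)$. The absolute constant $C_1$ comes from Lemma~\ref{lem:sketch}. The event $\cG$ is determined by Phase 1 and has probability at least $1-1/n$.

\begin{theorem}\label{thm:up}
Let $n_0=n$ and $k\ge C_1\log^2n$. Choose $\lambda=C_1\log^2(n)/k$ and $\mu=1/\sqrt{nT}$. If $T\ge C\tau^2\ell^6n/k^2$, then for every dimension $d$ and all $D_1,\dots,D_n$,
\[
\EE\big[f(\hat x)-f(x^\star)\mid\cG\big]\le\frac{C}{\sqrt{nT}}.
\]
(The proof is in Appendix~\ref{app:up}.)
\end{theorem}

\subsection{Convergence analysis: iid scenario}

\begin{theorem}\label{thm:upiid}
Let $D_1=\dots=D_n$, $n_0\le n$ and $k\ge C_1d\log^2n$. Choose $\lambda=\mu=8C_1\ell^3/(n_0T)$. If $T\ge C\ell^2(\tau+\ell)$, then
\[
\EE\big[f(\hat x)-f(x^\star)\mid\cG\big]\le C\Big(\frac d{nT}+\frac{\ell^3}{n_0T}\Big).
\]
The algorithm computes $O(\ell)$ global averages in total. (The proof is in Appendix~\ref{app:up}.)
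\end{theorem}

Neither theorem depends on the smallest eigenvalue of $A$.

\section{Limits of Global Averaging}

The lower bounds hold for every algorithm of Definition~\ref{def:model}. They involve two parameters of the schedule.

\begin{definition}[\sc Cut rank and reach]
Let $n$ be even. A schedule has \emph{cut rank} at most $q$ if there is a set $S$ of $n/2$ nodes such that the blocks $W^{(t)}_{S,S^c}$ and $W^{(t)}_{S^c,S}$ have rank at most $q$ for all $t$. The nodes that can influence node $i$ through gossip form the sets
\[
\cC_i(0)=\{i\},\qquad \cC_i(t)=\cC_i(t-1)\cup\bigcup_{j:\,w^{(t)}_{ij}>0}\cC_j(t-1).
\]
The \emph{reach} is $R_T=\max_i|\cC_i(T)|$.
\end{definition}

Without gossip, $q=0$ and $R_T=1$. A ring has $q\le2$ and $R_T\le2T+1$. A grid has $R_T\le(2T+1)^2$.

\subsection{Lower bound: non-iid scenario}

\begin{theorem}\label{thm:low}
Let the schedule have cut rank at most $q$, and let $d\ge C(q+1)BT^2$ be even. For every algorithm there is a square-loss instance satisfying Assumption~\ref{ass:model} on which, with probability at least $3/4$,
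\[
f(\hat x)-f(x^\star)\ge\frac{c}{dT^2}.
\]
One may take $q=0$, whatever the cut rank, if there are two sets of $\lceil n/5\rceil$ nodes such that no $\cC_i(T)$ meets both. (The proof is in Appendix~\ref{app:low}.)
\end{theorem}

\subsection{Lower bound: iid scenario}

\begin{theorem}\label{thm:lowiid}
Let $d\ge CBT^2$ be even. For every algorithm there is a square-loss instance with $D_1=\dots=D_n$, satisfying Assumption~\ref{ass:model}, on which, with probability at least $3/4$,
\[
f(\hat x)-f(x^\star)\ge\frac{c}{d\,R_T\,T^3\sqrt n}.
\]
(The proof is in Appendix~\ref{app:low}.)
\end{theorem}

\begin{remark}
Take $T=n^{o(1)}$ and $d\approx BT^2$. The optimal error is then $n^{-1+o(1)}$, but All-Reduce cannot go below $n^{-1/2-o(1)}$. In this regime its speedup is at most the square root of the ideal one.
\end{remark}

\subsection{Comparison with Parallel SGD, Local SGD and Gossip-PGA}

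With $B$-bit messages, these three methods are instances of Definition~\ref{def:model}, for any fixed or adaptive period. So are their momentum, bias-corrected and local-solver variants, since sending $O(1)$ vectors per step changes $T$ only by a constant factor. From now on $n$ is a large power of two and $B=\Theta(\log(ndT))$, with a sufficiently large constant. The corollaries are proved in Appendix~\ref{app:trans}.

\begin{corollary}[\sc Exponential separation]\label{cor:sep}
The last four rows of Table~\ref{tab:main} hold.
\end{corollary}

\begin{corollary}[\sc Rank threshold]\label{cor:rank}
Let $2C_1\log^2n\le q\le\sqrt n$. Over all algorithms and all schedules of cut rank at most $q$, the shortest non-iid transient stage is
\[
\tilde\Omega\big((\sqrt n/q)^{2/7}\big)\qquad\text{and}\qquad\tilde O\big((\sqrt n/q)^2\big).
\]
In particular, it is polylogarithmic in $n$ if and only if $q\ge\sqrt n/\mathrm{polylog}(n)$.
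\end{corollary}

\subsection{Gossip and global averaging together}

Consider a cluster made of $n^{1/10}$ pods, where $\log_2n$ is a multiple of $20$. Each pod is a one-peer hypercube on $n^{9/10}$ nodes. The pods form a ring: after each pass through the hypercube bits, every node averages with its counterparts in the two adjacent pods.

\begin{corollary}[\sc Collaboration]\label{cor:both}
On this network, consider iid least squares in dimension $d=2\lceil n^{1/7}\rceil$, and let $C\log^3n\le T\le n^{1/15}$.
\begin{enumerate}
\item[(i)] With gossip and $O(\log n)$ global averages, Gossip-PRE has error $O(d/(nT))$ with probability at least $3/4$.
\item[(ii)] Every algorithm that is All-Reduce only or gossip only has error at least $c\,n^{1/30}\cdot d/(nT)$ on some instance, with probability at least $3/4$.
\end{enumerate}
\end{corollary}

Here the primitives do different jobs. Gossip inside one pod learns the curvature, and global averaging pools the gradients of all pods.

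\section{Conclusion}

For linear models, one-peer gossip reaches linear speedup after polylogarithmically many iterations, and no algorithm based on global averaging does. The results are asymptotic, and we have not optimized constants or logarithms.

Three questions remain open. We do not claim that the polynomial exponents in the lower bounds are sharp. The iid lower bound uses rare informative samples, and it does not cover the rate $1/\sqrt{nT}$. Finally, the upper bounds use the feature vectors and the curvature of the loss, so they do not apply to non-convex training.

\begin{thebibliography}{99}\small
\bibitem{as} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{bb} \AA. Bj\"orck and C. Bowie. An iterative algorithm for computing the best estimate of an orthogonal matrix. \emph{SIAM J. Numer. Anal.}, 1971.
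\bibitem{bs} H. Busemann and E. G. Straus. Area and normality. \emph{Pacific J. Math.}, 1960.
\bibitem{ch} K. Censor-Hillel, P. Kaski, J. Korhonen, C. Lenzen, A. Paz and J. Suomela. Algebraic methods in the congested clique. PODC, 2015.
\bibitem{chen} Y. Chen, K. Yuan, Y. Zhang, P. Pan, Y. Xu and W. Yin. Accelerating gossip SGD with periodic global averaging. ICML, 2021.
\bibitem{cw} K. Clarkson and D. Woodruff. Low rank approximation and regression in input sparsity time. STOC, 2013.
\bibitem{dks} Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
\bibitem{dpp} S. Dann, G. Paouris and P. Pivovarov. Bounding marginal densities via affine isoperimetry. \emph{Proc. London Math. Soc.}, 2016. arXiv:1501.02048.
\bibitem{ds} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, 2001.
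\bibitem{dekel} O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao. Optimal distributed online prediction using mini-batches. \emph{JMLR}, 2012.
\bibitem{dg} J. Diakonikolas and C. Guzm\'an. Lower bounds for parallel and randomized convex optimization. COLT, 2019.
\bibitem{dko} A. Drucker, F. Kuhn and R. Oshman. On the power of the congested clique model. PODC, 2014.
\bibitem{gardner} R. J. Gardner. The dual Brunn--Minkowski theory for bounded Borel sets: dual affine quermassintegrals and inequalities. \emph{Adv. Math.}, 2007.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
\bibitem{gos} A. Gonen, F. Orabona and S. Shalev-Shwartz. Solving ridge regression using sketched preconditioned SVRG. ICML, 2016.
\bibitem{grinberg} E. Grinberg. Isoperimetric inequalities and identities for $k$-dimensional cross-sections of convex bodies. \emph{Math. Ann.}, 1991.
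\bibitem{kr} B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.
\bibitem{kluger} N. Kluger, A. Attia and T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
\bibitem{lan} G. Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 2012.
\bibitem{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang and J. Liu. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.
\bibitem{nw} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 1993.
\bibitem{oja} E. Oja. Neural networks, principal components, and subspaces. \emph{Int. J. Neural Systems}, 1989.
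\bibitem{pr} V. Pan and J. Reif. Efficient parallel solution of linear systems. STOC, 1985.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem{rt} V. Rokhlin and M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. \emph{PNAS}, 2008.
\bibitem{moshpit} M. Ryabinin, E. Gorbunov, V. Plokhotnyuk and G. Pekhimenko. Moshpit SGD. NeurIPS, 2021.
\bibitem{shamir} O. Shamir. The sample complexity of learning linear predictors with the squared loss. \emph{JMLR}, 2015.
\bibitem{ser} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
\bibitem{stich} S. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
\bibitem{takezawa} Y. Takezawa, A. Koloskova and S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.
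\bibitem{tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{tyurin} A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
\bibitem{vww} S. Vempala, R. Wang and D. Woodruff. The communication complexity of optimization. SODA, 2020.
\bibitem{woodworth} B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
\end{thebibliography}

\appendix

\section{Preliminary}

\noindent\textbf{Notation.} Logarithms are natural, $\|x\|_M^2=x^\top Mx$, and matrix norms are operator norms. We write $\sigma$ for the uniform probability measure on the unit sphere of $\RR^d$, and $\sigma_E$ for the one on the unit sphere of a subspace $E$. For $1\le s<d$, let $\omega$ be the uniform probability measure on $s$-dimensional subspaces, and $\omega_\theta$ the one on those that contain $\theta$. By rotation invariance,
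\begin{align}\label{eq:flag}
\sigma(d\theta)\,\omega_\theta(dE)=\omega(dE)\,\sigma_E(d\theta).
\end{align}

\noindent\textbf{Bernstein inequalities.} Let $X_j$ be independent centered vectors with $\|X_j\|\le M$ and $\sum_j\EE\|X_j\|^2\le v$. Then \cite{pinelis}
\begin{align}\label{eq:vb}
\PP\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2/2}{v+Mt/3}\Big).
\end{align}
Let $X_j$ be independent centered symmetric matrices with $\|X_j\|\le M$ and $\sum_j\EE X_j^2\preceq\Sigma$. For $t\ge\|\Sigma\|^{1/2}+M/3$ \cite[Theorem 7.7.1]{tropp},
\begin{align}\label{eq:mb}
\PP\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le\frac{8\tr\Sigma}{\|\Sigma\|}\exp\Big(-\frac{t^2/2}{\|\Sigma\|+Mt/3}\Big).
\end{align}

\noindent\textbf{Gaussian matrices.} Let $G$ be a standard Gaussian $N\times N'$ matrix with $N\ge N'+2$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt{N'}+t$ of $\sqrt N$ \cite{ds}. The inverse Wishart mean is $\EE(G^\top G)^{-1}=I/(N-N'-1)$.

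\smallskip\noindent\textbf{The sphere.} One coordinate of a uniform unit vector has density $c_d(1-t^2)^{(d-3)/2}$, where $c_d\ge\sqrt d/4$ for $d\ge3$. It exceeds $1/2$ with probability at most $e^{-d/8}$ \cite{ball}. By a volume argument, the sphere has a $\frac1{10}$-net of size at most $21^d\le2^{5d}$.

\smallskip\noindent\textbf{The Busemann--Straus--Grinberg inequality.} Let $\kappa_j$ be the volume of the unit ball of $\RR^j$. Every bounded Borel set $L\subset\RR^d$ satisfies
\[
\int|L\cap E|^d\,\omega(dE)\le\kappa_s^d\,\kappa_d^{-s}\,|L|^s;
\]
see \cite{bs,grinberg,gardner} or \cite[Theorem 1.2]{dpp}. For a bounded measurable $g\ge0$ on the sphere, take $L=\{t\theta:0\le t\le g(\theta)^{1/s}\}$. In polar coordinates the inequality becomes
\begin{align}\label{eq:bsg}
\Big(\int\Big(\int g\,d\sigma_E\Big)^d\omega(dE)\Big)^{1/d}\le\|g\|_{L^{d/s}(\sigma)}.
\end{align}

\noindent\textbf{Change of measure.} If $Z\ge0$ and $\EE_\QQ Z\le1$, Jensen's inequality gives
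\begin{align}\label{eq:gibbs}
\EE_\PP\log Z\le\mathrm{KL}(\PP\|\QQ).
\end{align}
For an event $\cS$, the choice $Z=\frac12\exp(\frac d8\mathbf 1_\cS)$ yields
\begin{align}\label{eq:fano}
\QQ(\cS)\le e^{-d/8}\quad\Longrightarrow\quad\PP(\cS)\le\frac8d\big(\mathrm{KL}(\PP\|\QQ)+\log2\big).
\end{align}

\section{Convergence analysis for Gossip-PRE}\label{app:up}

\subsection{Proof outline for Theorems \ref{thm:up} and \ref{thm:upiid}}

Let $U$, with rows $u_p^\top$, and $V$ be the results of Phases 1 and 2 in exact arithmetic. Put $\bar d=1/\lambda$ in Theorem~\ref{thm:up} and $\bar d=d$ in Theorem~\ref{thm:upiid}. In both settings $1/(nT)\le\mu\le\lambda\le1$, $\bar d\ge1$, and
\begin{align}\label{eq:cond}
\EE\,U^\top U=A,\qquad \tr(AA_\lambda^{-1})\le\bar d,\qquad \EE\|u_p\|^2_{A_\lambda^{-1}}\le\frac{\bar d}k\le\frac1{C_1\log^2n},\qquad n_0T_0\lambda\ge C_1\log^3n.
\end{align}
The first identity holds because the signs are independent, and either $n_0=n$ or the data are iid. For the third relation, use $\EE\|u_p\|^2\le1/k$ in Theorem~\ref{thm:up} and $\EE u_pu_p^\top=A/k$ in Theorem~\ref{thm:upiid}. The other two follow from $\tr A\le1$ and the choice of $\lambda$.

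\begin{lemma}[\sc Sketch]\label{lem:sketch}
If $C_1$ is a large absolute constant, the event $\cG=\{\frac12A_\lambda\preceq U^\top U+\lambda I\preceq\frac32A_\lambda\}$ has probability at least $1-1/n$.
\end{lemma}

\begin{lemma}[\sc Inversion]\label{lem:flow}
On $\cG$, all iterates of Phase 2 have norm less than $1$, and $P=4\lambda(I-V^\top V)^{-1}$ satisfies $A_\lambda\preceq P\preceq24A_\lambda$.
\end{lemma}

\begin{lemma}[\sc Rounding]\label{lem:round}
On $\cG$, with $B\ge C\log(ndT)$, all nodes hold the same iterates, and
\[
x^{(j+1)}=x^{(j)}-\gamma_j\big(P^{-1}g_j+e_j\big),\qquad\|e_j\|\le(nT)^{-4}\big(1+\|x^{(j)}\|\big).
\]
Here $g_j$ is the unrounded regularized minibatch gradient at $x^{(j)}$.
\end{lemma}

Let $f_\mu=f+\frac\mu2\|\cdot\|^2$, let $x_\mu$ be its minimizer, and put $\Delta(x)=f_\mu(x)-f_\mu(x_\mu)$. Comparing $x_\mu$ with $x^\star$ gives
\begin{align}\label{eq:reg}
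\|x_\mu\|\le1,\qquad f(x)-f(x^\star)\le\Delta(x)+\mu/2.
\end{align}

\begin{lemma}[\sc Descent]\label{lem:descent}
Suppose $nH\lambda\ge1$ and $K\le T$. Condition on an outcome of Phase 1 in $\cG$, and let $r_j=\EE\|x^{(j)}-x_\mu\|_P^2$ and $\varsigma=16\bar d/(nH)$. Then
\begin{align}\label{eq:descent}
r_{j+1}\le(1-\nu\gamma_j)\,r_j-\gamma_j\,\EE\Delta(x^{(j)})+\varsigma\gamma_j^2.
\end{align}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:sketch}}

The vectors $z_p=A_\lambda^{-1/2}u_p$ are independent. By \eqref{eq:cond}, each is a sum of independent centered vectors of norm at most $(C_1\log^3n)^{-1/2}$, with total variance at most $(C_1\log^2n)^{-1}$.

Put $b^2=1/(200\log n)$. For large $C_1$, inequality \eqref{eq:vb} gives $\PP(\|z_p\|\ge jb)\le2n^{-4j}$ for all $j\ge1$. Hence
\[
\EE\big[\|z_p\|^2\mathbf 1\{\|z_p\|>b\}\big]\le\sum_{j\ge1}2(j+1)^2b^2n^{-4j}\le n^{-4}.
\]
Let $\tilde z_p=z_p\mathbf 1\{\|z_p\|\le b\}$ and $\Gamma=A_\lambda^{-1/2}AA_\lambda^{-1/2}=\sum_p\EE z_pz_p^\top$. Then $\|\sum_p\EE\tilde z_p\tilde z_p^\top-\Gamma\|\le kn^{-4}\le0.1$.

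The matrices $X_p=\tilde z_p\tilde z_p^\top-\EE\tilde z_p\tilde z_p^\top$ have norm at most $b^2$. For any fixed unit vector $e$,
\[
\sum_p\EE X_p^2\preceq b^2\Gamma\preceq\Sigma:=b^2(\Gamma+ee^\top).
\]
Here $b^2\le\|\Sigma\|\le2b^2$ and $\tr\Sigma/\|\Sigma\|\le\bar d+1\le n$. By \eqref{eq:mb}, $\|\sum_pX_p\|\le0.4$ except with probability $8n^{-6}$. Also $\tilde z_p=z_p$ for all $p$, except with probability $2kn^{-4}$.

Outside these two events, $\|\sum_pz_pz_p^\top-\Gamma\|\le1/2$. This is the event $\cG$. \qed

\subsection{Proof of Lemma \ref{lem:flow}}

A step of Phase 2 is the map
\[
\Psi(V)=V+\tfrac\eta2(V-VV^\top V).
\]
It preserves singular vectors and sends a squared singular value $t$ to $t'$, where
\[
t'=t\big(1+\tfrac\eta2(1-t)\big)^2,\qquad1-t'=(1-t)(1-\xi),\qquad\xi=\eta t+\tfrac{\eta^2}4t(1-t).
\]
For $t\in(0,1)$ we have $\xi\le\eta\le1/5$, so $t'\in(0,1)$. The logarithm of the odds $o=t/(1-t)$ increases by
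\[
2\log\big(1+\tfrac\eta2(1-t)\big)-\log(1-\xi).
\]
The first term lies in $[\eta(1-t)-\eta^2/4,\ \eta(1-t)]$. The second lies in $[\xi,\xi+\xi^2]\subset[\eta t,\ \eta t+2\eta^2]$. So the increase is within $2\eta^2$ of $\eta$. Since $J\eta=\log(6/\lambda)$ and $2J\eta^2\le2/3<\log2$, Phase 2 multiplies the odds by a factor in $[3/\lambda,\,12/\lambda]$.

On $\cG$ we have $\|U\|^2\le3$. An eigenvalue $u>0$ of $U^\top U$ therefore starts at $t=u/6\le1/2$, with odds in $[u/6,u/3]$. Its final odds lie in $[u/(2\lambda),\,4u/\lambda]$. The matching eigenvalue of $\lambda(I-V^\top V)^{-1}$ is
\[
\lambda(1+o)\in[\lambda+u/2,\ \lambda+4u].
\]
This also holds for $u=0$. Thus $2(U^\top U+\lambda I)\preceq P\preceq16(U^\top U+\lambda I)$, and the definition of $\cG$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:round}}\label{app:round}

Before each average, the nodes divide their vectors by a common scale, clip to $[-1,1]^d$ and round. They multiply the result by the same scale. The scale is $T$ in Phase 1, $20$ in Phase 2, and $20(1+\|x^{(j)}\|)$ in Phase 3. By Assumption~\ref{ass:avg}, all nodes of a row hold the same $v_p$, and all nodes hold the same $x^{(j)}$. If no clipping occurs, each average has Euclidean error at most $\delta=n2^{-B}\sqrt d$ times the scale.

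Let $\tilde V_j$ and $V_j$ be the computed and exact iterates of Phase 2. There is no clipping in Phase 1, so $\|\tilde V_0-V_0\|\le\delta(nT)^{O(1)}$. While $\|\tilde V_j\|\le2$, there is no clipping in Phase 2, and $\|\tilde V_{j+1}-\Psi(\tilde V_j)\|\le\delta n^{O(1)}$.

On $\{\|V\|\le2\}$, the map $V\mapsto VV^\top V$ is $12$-Lipschitz, so $\Psi$ is $(1+7\eta)$-Lipschitz. Moreover $(1+7\eta)^J\le(6/\lambda)^7\le(6nT)^7$ and $\|V_j\|<1$. By induction,
\[
\|\tilde V_j-V_j\|\le\delta(nT)^{O(1)}\le1\qquad\text{for all }j\le J.
\]

In Phase 3, a sample gradient at $x$ has norm at most $1+\|x\|$. The computed $g$ has norm at most $3(1+\|x\|)$, and the second message has norm at most $12(1+\|x\|)$. So no clipping occurs. The computed direction differs from $P^{-1}g_j=(g_j-V^\top Vg_j)/(4\lambda)$ by at most $\delta(nT)^{O(1)}(1+\|x^{(j)}\|)$. All exponents are absolute constants, so $B\ge C\log(ndT)$ suffices. \qed

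\subsection{Proof of Lemma \ref{lem:descent}}

Write $\mathcal B_h(x,x')=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle$. By Assumption~\ref{ass:model},
\[
\tfrac12\|x-x'\|^2_{A/\chi+\mu I}\le\mathcal B_{f_\mu}(x,x')\le\tfrac12\|x-x'\|^2_{A+\mu I}.
\]
By Lemma~\ref{lem:flow}, $A+\mu I\preceq P$ and $A/\chi+\mu I\succeq\frac\mu{\chi\lambda}A_\lambda\succeq2\nu P$. Fix $x=x^{(j)}$ and $\gamma=\gamma_j$, and let $r=\|x-x_\mu\|_P^2$. Then
\begin{align}\label{eq:sc}
\|\nabla f_\mu(x)\|^2_{P^{-1}}\le2\Delta(x),\qquad\langle\nabla f_\mu(x),x-x_\mu\rangle\ge\Delta(x)+\nu r.
\end{align}

\emph{Variance.} We have $|\phi'(a^\top x_\mu)|\le2$. Since $\phi$ is convex and $1$-smooth,
\[
\phi'(a^\top x)^2\le8+2\big(\phi'(a^\top x)-\phi'(a^\top x_\mu)\big)^2\le8+4\mathcal B_\phi(a^\top x,a^\top x_\mu).
\]
Under the mixture $\frac1n\sum_iD_i$, the last divergence has mean $\mathcal B_f(x,x_\mu)\le\Delta(x)$. Also $\|a\|^2_{P^{-1}}$ is at most $1/\lambda$ and has mean at most $\bar d$. The $nH$ samples are independent, so
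\[
\EE\|g_j-\nabla f_\mu(x)\|^2_{P^{-1}}\le\frac{8\bar d+4\Delta(x)/\lambda}{nH}\le\frac\varsigma2+4\Delta(x).
\]

\emph{Exact step.} Let $x'=x-\gamma P^{-1}g_j$. Using \eqref{eq:sc} and $\gamma\le1/6$,
\begin{align*}
\EE\|x'-x_\mu\|_P^2&\le(1-2\nu\gamma)r-2\gamma\Delta(x)+\gamma^2\big(6\Delta(x)+\varsigma/2\big)\\
&\le(1-2\nu\gamma)r-\gamma\Delta(x)+\gamma^2\varsigma/2.
\end{align*}

\emph{Rounding.} Since $\|P\|\le48$ and $\|x\|\le1+\sqrt{r/\lambda}$, Lemma~\ref{lem:round} gives $\|e_j\|_P^2\le400(nT)^{-8}(1+r)/\lambda$. By Young's inequality,
\begin{align*}
\EE\|x^{(j+1)}-x_\mu\|_P^2&\le\Big(1+\frac{\nu\gamma}2\Big)\EE\|x'-x_\mu\|_P^2+\frac{3\gamma}\nu\,\EE\|e_j\|_P^2\\
&\le\Big(1-\frac{3\nu\gamma}2\Big)r-\gamma\Delta(x)+\frac34\gamma^2\varsigma+\frac{1200\,\gamma\,(1+r)}{\nu\lambda(nT)^8}.
\end{align*}
Each of $\nu,\lambda,\gamma,\varsigma$ is at least $c/(nT)$. For $n\ge C$, the last term is therefore at most $\nu\gamma r/2+\gamma^2\varsigma/4$. Taking the expectation over $x$ proves \eqref{eq:descent}. \qed

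\subsection{Proof of Theorems \ref{thm:up} and \ref{thm:upiid}}

\emph{Iteration count.} We have $J=O(\ell^2)$ and $K=O(\ell\lambda/\mu)$. In Theorem~\ref{thm:up}, $K=O(\ell^3\sqrt{nT}/k)$. In Theorem~\ref{thm:upiid}, $K=O(\ell)$. In both cases the hypothesis on $T$ gives
\[
(2J+1)\tau\le T/4,\qquad 16\tau K\le T.
\]
Hence $H\ge2\tau$ and $HK\ge T/16$. The algorithm uses $T_0+(2J+1)\tau+2K(H+2\tau)\le T$ iterations and $4K$ global averages. Moreover $nH\lambda\ge c\,nT\mu/\ell\ge1$ for $n\ge C$, so Lemma~\ref{lem:descent} applies.

\emph{First $K$ steps.} Here $\gamma_j=1/6$ and $r_0\le48$. Since $(1-\nu/6)^K\le e^{-2\ell}$, unrolling \eqref{eq:descent} gives
\[
r_K\le48(nT)^{-2}+\frac{\varsigma}{6\nu}.
\]

\emph{Last $K$ steps.} Put $m_j=j+j_0$. Multiply \eqref{eq:descent} at step $K+j$ by $(m_j-1)/\gamma_{K+j}$:
\[
(m_j-1)\,\EE\Delta(x^{(K+j)})\le\frac\nu2\big[(m_j-1)(m_j-2)\,r_{K+j}-m_j(m_j-1)\,r_{K+j+1}\big]+\frac{2\varsigma}\nu.
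\]
The bracket telescopes, and the weights $m_j-1$ sum to at least $K^2/2$. By convexity, $K\ge j_0$ and $48\nu\le1$,
\[
\EE\Delta(\hat x)\le\frac{\nu j_0^2r_K}{K^2}+\frac{4\varsigma}{\nu K}\le\frac1{(nT)^2}+\frac{6\varsigma}{\nu K}.
\]
With \eqref{eq:reg} and $HK\ge T/16$, this gives
\[
\EE\big[f(\hat x)-f(x^\star)\mid\cG\big]\le C\Big(\mu+\frac{\lambda\bar d}{\mu\,nT}\Big).
\]
In Theorem~\ref{thm:up}, $\lambda\bar d=1$ and $\mu=1/\sqrt{nT}$. In Theorem~\ref{thm:upiid}, $\lambda=\mu$ and $\bar d=d$. \qed

\section{Lower bounds for global averaging}\label{app:low}

\subsection{Proof outline for Theorems \ref{thm:low} and \ref{thm:lowiid}}

Both theorems reduce to a game between two players. Let $C_0$ be a large absolute constant, let $r\ge1$ be an integer, and let $d\ge C_0r^2$ be even. Set
\[
m=\Big\lceil\frac d{8r}\Big\rceil,\qquad s=\frac d2-m,\qquad\rho=\frac1{100\sqrt r}.
\]
Then $2m+1\le d/(3r)$ and $s-1\ge d/3$.

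Draw a hidden direction $\theta\sim\sigma$. Given $\theta$, draw independently two subspaces $E_1,E_2\sim\omega_\theta$ and a hint $\psi$, uniform on the band $\{\|\psi\|=1:\rho\le\langle\psi,\theta\rangle\le2\rho\}$. Player $i$ knows $E_i$ and $\psi$. The players want to minimize
\[
\Phi(x)=\dist(x,E_1)^2+\dist(x,E_2)^2+(\langle\psi,x\rangle-\rho)^2.
\]
This function vanishes at $x^\star=\rho\theta/\langle\psi,\theta\rangle$, and $\|x^\star\|\le1$.

\begin{lemma}[\sc Small error reveals $\theta$]\label{lem:geom}
With probability at least $0.925$, every $x$ with $\Phi(x)\le10^{-8}/r^2$ satisfies $\langle x,\theta\rangle\ge0.9\|x\|>0$.
\end{lemma}

\begin{lemma}[\sc Likelihood bound]\label{lem:radon}
Let $\cR$ be a measurable set of $s$-dimensional subspaces with $\omega(\cR)>0$. Put $h(\theta)=\omega_\theta(\cR)/\omega(\cR)$ and $p=d/(d-s)$. Then $\|h\|_{L^p(\sigma)}\le\omega(\cR)^{-1/d}$.
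\end{lemma}

\begin{lemma}[\sc Short protocols fail]\label{lem:game}
Suppose the players exchange $r-1$ messages, with speakers and lengths fixed in advance and total length at most $d^2/(C_0r)$ bits. One player then outputs $\hat x$. Even with shared randomness,
\[
\PP\big(\Phi(\hat x)\le10^{-8}/r^2\big)\le1/8.
\]
\end{lemma}

For non-iid data, the players will simulate the two sides of a cut. For iid data, the division of the nodes will depend on the samples. This is possible because a global average is a sum, and a sum can be split along any partition.

\subsection{Proof of Lemma \ref{lem:geom}}

Condition on $\theta$ and identify $\theta^\perp$ with $\RR^{d-1}$. Let $G$ be a standard Gaussian $(d+2m)\times(d-1)$ matrix, independent of $\psi$. Realize $E_1^\perp$ and $E_2^\perp$ as the row spaces of its upper and lower halves.

Since $d/(4r)\le2m\le d/3$, we have $\sqrt{d+2m}-\sqrt{d-1}\ge\sqrt d/(10r)$. Apply the singular value bound with $t=3$. Except with probability $2e^{-4.5}<0.025$, all singular values of $G$ lie in $[\sqrt d/(20r),\,3\sqrt d]$.

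Let $\psi_\perp$ be the projection of $\psi$ on $\theta^\perp$. The mean of $\psi_\perp^\top(G^\top G)^{-1}\psi_\perp$ is at most $1/(2m)$. By Markov's inequality, this quantity is at most $80r/d$ except with probability $0.05$.

Assume both events. Let $\varepsilon=10^{-4}$ and $\Phi(x)\le\varepsilon^2/r^2$, and write $x=t\theta+z$ with $z\perp\theta$. Then
\[
\|Gz\|^2\le\|G\|^2\big(\dist(x,E_1)^2+\dist(x,E_2)^2\big)\le9d\varepsilon^2/r^2.
\]
Therefore $\|z\|\le60\varepsilon$ and $|\langle\psi,z\rangle|\le\sqrt{80r/d}\,\|Gz\|\le27\varepsilon/\sqrt r$. Since $|\langle\psi,x\rangle-\rho|\le\varepsilon/r$,
\[
t\langle\psi,\theta\rangle\ge\rho-28\varepsilon/\sqrt r\ge\rho/2.
\]
So $t\ge1/4$, while $\|z\|\le0.006$. \qed

\subsection{Proof of Lemma \ref{lem:radon}}

For bounded $g\ge0$, apply \eqref{eq:flag}, H\"older's inequality and \eqref{eq:bsg}:
\[
\int hg\,d\sigma=\frac1{\omega(\cR)}\int_\cR\Big(\int g\,d\sigma_E\Big)\omega(dE)\le\omega(\cR)^{-1/d}\,\|g\|_{L^{d/s}(\sigma)}.
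\]
The exponents $p$ and $d/s$ are conjugate. Taking $g=h^{p-1}$ gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:game}}

It suffices to treat deterministic protocols. Append an $r$-th message of $5d$ bits. It names a net point $\hat\theta$ within $1/10$ of $\hat x/\|\hat x\|$, and is arbitrary if $\hat x=0$. The total length is now at most $\Lambda:=6d^2/(C_0r)$.

\smallskip\emph{Step 1: the likelihood factorizes.} Fix $j\le r$, and let $\pi$ denote the first $j$ messages. Let $\cR_i=\cR_i(\psi,\pi)$ be the set of inputs on which player $i$, given $\psi$ and the preceding messages, sends exactly its own messages in $\pi$. The transcript equals $\pi$ if and only if $E_1\in\cR_1$ and $E_2\in\cR_2$.

Let $\PP$ be the law of $(\theta,\psi,\pi)$. Let $\QQ$ be its law when $\theta,\psi,E_1,E_2$ are instead independent and uniform. By \eqref{eq:flag}, transcripts with $\omega(\cR_i)=0$ have $\PP$-probability zero. Therefore
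\[
\frac{d\PP}{d\QQ}=h_0h_1h_2,\qquad h_0=\frac{\mathbf 1\{\rho\le\langle\psi,\theta\rangle\le2\rho\}}{\sigma(\text{band})},\qquad h_i=\frac{\omega_\theta(\cR_i)}{\omega(\cR_i)}\quad(i=1,2).
\]
With $\alpha_i=\EE_\PP\log h_i$, we have $\mathrm{KL}(\PP\|\QQ)=\alpha_0+\alpha_1+\alpha_2$.

The band has measure at least $\frac14\rho\sqrt d\,(1-4\rho^2)^{d/2}\ge e^{-4\rho^2d}$. Hence
\begin{align}\label{eq:a0}
0\le\alpha_0\le\frac d{2500\,r}.
\end{align}
Next, $-\EE_\PP\log[\omega_\theta(\cR_1)\omega_\theta(\cR_2)]$ is the entropy of $\pi$ given $(\theta,\psi)$, so it is at most $\Lambda$. Both factors are at most one, and so
\begin{align}\label{eq:size}
\EE_\PP\log\frac1{\omega(\cR_1)}=\alpha_1+\EE_\PP\log\frac1{\omega_\theta(\cR_1)}\le\alpha_1+\Lambda.
\end{align}
These expectations are finite, because there are finitely many transcripts and $\PP(\pi\mid\psi)\le\|h_0\|_\infty\,\omega(\cR_1)$.

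\smallskip\emph{Step 2: neither player can get far ahead.} Under $\QQ$, the direction $\theta$ is uniform and independent of $(\psi,\pi)$. By Lemma~\ref{lem:radon}, $Z=h_1^p\,\omega(\cR_1)^{p/d}$ satisfies $\EE_\QQ Z\le1$. Then \eqref{eq:gibbs} and \eqref{eq:size} give
\[
p\alpha_1-\frac pd(\alpha_1+\Lambda)\le\alpha_0+\alpha_1+\alpha_2.
\]
Multiplying by $d-s$ and rearranging,
\begin{align}\label{eq:key}
(s-1)\,\alpha_1\le(d-s)(\alpha_0+\alpha_2)+\Lambda.
\end{align}
The same holds with the players exchanged.

\smallskip\emph{Step 3: induction over the messages.} Let $M_j$ be the value of $\max\{0,\alpha_1,\alpha_2\}$ after $j$ messages, so $M_0=0$. A message from player $1$ leaves $\cR_2$ unchanged, and hence also $\alpha_2$. The new $\alpha_1$ is bounded by \eqref{eq:key}. The case of player $2$ is symmetric. Since
\[
\frac{d-s}{s-1}=1+\frac{2m+1}{s-1}\le1+\frac1r,
\]
we get $M_j\le(1+\frac1r)(M_{j-1}+\alpha_0)+3\Lambda/d$. With \eqref{eq:a0} and large $C_0$,
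\[
M_r\le e\,r\Big(\alpha_0+\frac{3\Lambda}d\Big)\le e\Big(\frac1{2500}+\frac{18}{C_0}\Big)d\le\frac d{500}.
\]
For the full transcript, $\mathrm{KL}(\PP\|\QQ)\le\alpha_0+2M_r\le d/200$.

\smallskip\emph{Step 4: conclusion.} The event $\cS=\{\langle\hat\theta,\theta\rangle\ge1/2\}$ has $\QQ(\cS)\le e^{-d/8}$. By \eqref{eq:fano}, $\PP(\cS)\le0.05$. On the event of Lemma~\ref{lem:geom}, $\Phi(\hat x)\le10^{-8}/r^2$ implies $\cS$. So the probability of such an output is at most $0.05+0.075=1/8$. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{app:cut}

Take $r=2T+1$. For $i=1,2$, define a distribution $D^{(i)}$ as follows. With probability $1/2$, $a$ is a uniform unit vector in $E_i^\perp$ and $y=0$. Otherwise $(a,y)=(\psi,\rho)/\sqrt d$. Player $i$ can sample from $D^{(i)}$ using randomness independent of the inputs. The square-loss risk of the equal mixture is
\begin{align}\label{eq:risk}
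F(x)=\frac{\dist(x,E_1)^2+\dist(x,E_2)^2}{8(d-s)}+\frac{(\langle\psi,x\rangle-\rho)^2}{4d}\ge\frac{\Phi(x)}{8d},
\end{align}
and $F(x^\star)=0$. Assumption~\ref{ass:model} holds for every instance below.

\smallskip\emph{Simulation across a cut.} Give $D^{(1)}$ to the nodes of $S$ and $D^{(2)}$ to the others, so that $f=F$. Each player simulates its own half. In each iteration it sends two things.
\begin{itemize}
\item The sum of its vectors $z_j$. The two sums determine the global average.
\item Its contributions $\sum_jw^{(t)}_{ij}z'_j$, summed over its own nodes $j$, for at most $q$ nodes $i$ of the other half. These nodes are chosen so that their rows span the off-diagonal block. All remaining contributions are fixed linear combinations of these.
\end{itemize}
Each coordinate can be written exactly with $4B$ bits. The protocol has $2T$ messages and at most $8(q+1)BdT$ bits. If $d\ge C(q+1)BT^2$, Lemma~\ref{lem:game} applies. By \eqref{eq:risk}, the error exceeds $10^{-8}/(8dr^2)$ with probability at least $7/8$ over the instance and the run. Hence the same is true for some fixed instance.

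\smallskip\emph{Simulation without gossip messages.} Suppose each sample has a public label in $\{0,1,2\}$. Label $0$ means $(a,y)=(0,0)$, and label $l\in\{1,2\}$ means a draw from $D^{(l)}$. Call the labeling \emph{separated} if, for every $i$, the samples at the nodes of $\cC_i(T)$ do not include both labels $1$ and $2$.

Suppose both players know the global averages so far. Then player $1$ can compute the state of node $i$ after iteration $t$, and that node's next messages, whenever $\cC_i(t)$ has no sample with label $2$. This follows by induction on $t$, because $\cC_j(t-1)\subseteq\cC_i(t)$ for $j=i$ and for every $j$ with $w_{ij}^{(t)}>0$. The symmetric statement holds for player $2$.

For a separated labeling, assign node $i$ to player $1$ if $\cC_i(T)$ has no label $2$, and to player $2$ otherwise. The players simulate the whole run by exchanging only their sums of the $z_j$. This takes $2T$ messages and at most $8BdT$ bits.

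For the last statement of the theorem, use labels $1$ and $2$ on the two given sets and label $0$ elsewhere. This labeling is separated, and $f$ is $F$ times a factor in $[2/5,1]$. We conclude as before. \qed

\subsection{Proof of Theorem \ref{thm:lowiid}}

Take $r=2T+1$ and $\delta=1/(2R_TT\sqrt n)$. Every sample at every node independently receives label $1$ or $2$ with probability $\delta/2$ each, and label $0$ otherwise. All nodes then have the same distribution, and $f=\delta F$.

The labels are independent of $(\theta,\psi,E_1,E_2)$, so the players may draw them with shared randomness. Each $\cC_i(T)$ holds at most $R_TT$ samples. By a union bound, the labeling fails to be separated with probability at most
\[
n\,(R_TT\delta/2)^2=1/16.
\]
For each separated labeling, the second simulation of Appendix~\ref{app:cut} is a protocol covered by Lemma~\ref{lem:game}. So with probability at least $1-\frac1{16}-\frac18\ge\frac34$,
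\[
f(\hat x)-f(x^\star)\ge\frac{10^{-8}\,\delta}{8dr^2}\ge\frac c{d\,R_T\,T^3\sqrt n}.
\]
Averaging over the instances gives a fixed instance with the same property. \qed

\section{Transient stage derivation}\label{app:trans}

\subsection{Proof of Corollaries \ref{cor:sep} and \ref{cor:rank}}

\noindent\textbf{(i) Gossip-PRE.} By Markov's inequality, the bounds of Theorems~\ref{thm:up} and~\ref{thm:upiid} hold with probability at least $3/4$ after enlarging $C$.

On the one-peer hypercube, take $n_0=n$ and $k=2^{\lfloor(\log_2n)/2\rfloor}$. Then $n/k^2\le2$ and $\tau=\log_2n$. The hypothesis of Theorem~\ref{thm:up} holds for all $T\ge C\log^8n$. The hypothesis of Theorem~\ref{thm:upiid} holds for all $T\ge C\log^3n$ and $d\le c\sqrt n/\log^2n$.

For Corollary~\ref{cor:rank}, use the second schedule of Remark~\ref{rem:sched}, with $k$ the largest power of two not exceeding $q$. Its cut rank is at most $q$. Theorem~\ref{thm:up} applies for all $T\ge C(n/q^2)\log^6n$.

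\smallskip\noindent\textbf{(ii) Non-iid lower bounds.} Suppose an algorithm attains the rate $1/\sqrt{nT}$ at a horizon $T\le n^{1/7}$. Apply Theorem~\ref{thm:low} with $d=\Theta((q+1)T^2\log n)$, for which $B=O(\log n)$. This forces
\[
\frac c{(q+1)T^4\log n}\le\frac C{\sqrt{nT}},\qquad\text{that is,}\qquad T\ge c\Big(\frac{\sqrt n}{(q+1)\log n}\Big)^{2/7}.
\]
Here $q=0$ without gossip, and $q\le2$ on the ring. A square grid contains two strips of at least $n/5$ nodes at distance $\Omega(\sqrt n)$, which exceeds $2T$. So the last statement of Theorem~\ref{thm:low} allows $q=0$ on the grid.

\smallskip\noindent\textbf{(iii) iid lower bounds.} Suppose an algorithm attains the second rate of \eqref{eq:rates} at a horizon $T\le n^{1/12}$. Apply Theorem~\ref{thm:lowiid} with $d=\Theta(T^2\log n)$, which lies in the allowed range. This forces
\[
\frac c{d\,R_T\,T^3\sqrt n}\le C\,\frac{d+\ell^3}{nT},\qquad\text{hence}\qquad R_TT^6=\tilde\Omega(\sqrt n).
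\]
The reaches $1$, $2T+1$ and $(2T+1)^2$ give the exponents $1/12$, $1/14$ and $1/16$. \qed

\subsection{Proof of Corollary \ref{cor:both}}

We need the standard statistical lower bound in probability. The construction is that of \cite{shamir}.

\begin{lemma}[\sc Statistical limit]\label{lem:stat}
Let $d\ge45$ and $N\ge d^2$. For every estimator based on $N$ iid samples, there is a square-loss instance satisfying Assumption~\ref{ass:model} on which the error is at least $d/(512N)$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Let $\zeta\in\{\pm1\}^d$ be uniform, and put $b=\frac18\sqrt{d/N}$. A sample consists of a uniformly chosen coordinate vector $a=e_j$ and a label $y\in\{\pm1\}$ with mean $b\zeta_j$. Then $x^\star=b\zeta$ has norm at most $1$, and the error of $x$ is $\|x-b\zeta\|^2/(2d)$.

Let $\PP$ be the joint law of $\zeta$ and the samples, and let $\QQ$ be the same law with unbiased labels. Then $\mathrm{KL}(\PP\|\QQ)\le Nb^2=d/64$. Let $\cS$ be the event that $\hat x_j\zeta_j>0$ for at least $3d/4$ coordinates. By Hoeffding's inequality, $\QQ(\cS)\le e^{-d/8}$. By \eqref{eq:fano}, $\PP(\cS)\le1/4$. Outside $\cS$, the error is at least $b^2/8$.
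\end{proof}

For part (i), take one pod as the working set, so that $n_0=n^{9/10}$ and $k=n^{9/20}$. Row and column averages use gossip, and global averages use All-Reduce. Thus $\tau=O(\log n)$. For large $n$ we have $k\ge C_1d\log^2n$ and $\ell^3/n_0\le d/n$. Theorem~\ref{thm:upiid} and Markov's inequality give the claim.

For part (ii), first consider an All-Reduce-only algorithm. Since $2/15<1/7$, we have $d\ge CBT^2$ for large $n$. Theorem~\ref{thm:lowiid} with $R_T=1$ gives error at least
\[
\frac{c\sqrt n}{d^2T^2}\cdot\frac d{nT}\ \ge\ c\,n^{\frac12-\frac27-\frac2{15}}\cdot\frac d{nT}\ \ge\ c\,n^{1/30}\cdot\frac d{nT}.
\]
Now consider a gossip-only algorithm. Its output depends on at most $2T+1$ pods, and hence on at most $N=3T^2n^{9/10}$ samples. Lemma~\ref{lem:stat} gives error at least
\[
\frac{c\,n^{1/10}}T\cdot\frac d{nT}\ \ge\ c\,n^{1/30}\cdot\frac d{nT}.
\]
This completes the proof. \qed

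\end{document}
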